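\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\hh}{\widehat h}
\newcommand{\one}{\mathbf{1}}

\title{The finite-size reconstruction limit of $L_1$-based compressed sensing:\\
universality above the third moment and its breakdown below}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least number $P_c$ of linear measurements from which $L_1$-norm
minimization reconstructs an $N$-dimensional vector with $\rho N$ non-zero
elements. The compression matrix has i.i.d.\ symmetric entries whose moments
are finite up to order $q_*>2$. To leading order $P_c$ equals
$\alpha_c(\rho)N$, where $\alpha_c$ is the typical reconstruction limit of
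Gaussian matrices. We prove that the next order undergoes a transition at
$q_*=3$. For $q_*>3$, $(P_c-\alpha_cN)/\sqrt N$ has the same normal limit as
for Gaussian matrices. This universality fails for every distribution with
$2<q_*<3$. The limit is then displaced by a deterministic positive amount,
which we evaluate explicitly. For a power-law tail it is of order
$N^{2-q_*/2}$, far beyond the width of the Gaussian transition window.
\end{abstract}

\section{Introduction}
In {\em compressed sensing}, a sparse signal $x^0\in\mR^N$ is to be recovered
from $P<N$ linear measurements $y=Fx^0$ \cite{CRT,DonohoCS}. The standard
practical scheme is the {\em $L_1$-reconstruction}
\begin{equation}
\text{minimize }\|x\|_1\quad\text{subject to}\quad Fx=y .
\label{L1}
\end{equation}
Using the replica method, Kabashima, Wadayama and Tanaka \cite{KWT} obtained
the compression rate $\alpha_c(\rho)$ above which eq.~(\ref{L1}) typically
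succeeds for signals of density $\rho$. They argued that it is the same for
all matrices with i.i.d.\ entries of zero mean and fixed variance. They also
tested it by extrapolating the measured critical number of rows $P_c$ in
powers of $1/N$. This raises a question. How far from $\alpha_cN$ is $P_c$ at
finite $N$, and for which matrices is the answer the Gaussian one?

For Gaussian $F$ much is known. The curve $\alpha_c$ is the weak threshold of
Donoho and Tanner \cite{Donoho06,DT09}; see also \cite{Stojnic}. The
transition has width $O(\sqrt N)$ \cite{ALMT}, and its profile is the normal
distribution function \cite{GNP}. On the basis of experiments, Donoho and
Tanner \cite{DTobs} proposed that many other ensembles have the same success
probabilities. Universality of $\alpha_c$ itself was proved by Bayati, Lelarge
and Montanari \cite{BLM} for a class of sub-Gaussian matrices, and by Oymak and
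Tropp \cite{OT} for independent symmetric entries with a few bounded moments
(five suffice). A criterion covering deterministic matrices appeared recently
\cite{Chen}. These universality theorems locate $P_c$ up to $o(N)$ and do not
resolve the transition window.

In this Letter we identify the term that follows $\alpha_cN$, and we show that
the critical moment exponent for its universality is three. If a moment of
order larger than three is finite, the position, width and profile of the
window are those of Gaussian matrices (Theorem~\ref{thm1}). If the moments end
between orders two and three, entries of size $\sqrt N$ move $P_c$ out of the
Gaussian window, by an amount given by an explicit formula
(Theorem~\ref{thm2}). The replica method is not used.

\section{Problem setting}
Let $x^0\in\mR^N$ be any fixed vector with exactly $\rho N$ non-zero elements,
where $\rho=\rho_N$ stays in a compact subset of $(0,1)$. Its support is $S$,
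and $s\in\{0,\pm1\}^N$ is its sign vector. The entries $F_{\mu i}$
($\mu\ge1$, $1\le i\le N$) are independent copies of a symmetric random
variable $\xi$ with $\E\xi^2=1$, whose law does not depend on $N$. No density
is required. We put
\[
q_*=\sup\{q:\E|\xi|^q<\infty\}\in[2,\infty]
\]
and assume $q_*>2$. Reconstruction {\em succeeds} with $P$ measurements if
$x^0$ is the only solution of eq.~(\ref{L1}) for the first $P$ rows. Success
is monotone in $P$, and $P_c$ is the least $P$ at which it occurs.

Throughout, $z$ is a standard normal variable and $g$ is a standard normal
vector in $\mR^N$, independent of each other and of $F$. The Euclidean norm is
$|\cdot|$, and $t_\pm=\max(\pm t,0)$. The strongly convex function
\[
A(t)=\rho(1+t^2)+(1-\rho)\,\E(|z|-t)_+^2\qquad(t\ge0)
\]
has a minimizer $\nu>0$, and $\alpha=\alpha_c(\rho)=A(\nu)\in(0,1)$. Let
$H_0=\Prob(|z|>\nu)$ and $H_j=\E(|z|-\nu)_+^j$. The recursion
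$H_{j+1}=jH_{j-1}-\nu H_j$ and the condition $A'(\nu)=0$ give
\begin{equation}
\rho\nu=(1-\rho)H_1,\qquad \alpha=\rho+(1-\rho)H_0 .
\label{saddle}
\end{equation}
This is the limit of \cite{KWT}, with $\nu$ in the role of
$\widehat\chi^{-1/2}$. The finite-size behavior will be described by
\begin{align}
\sigma^2&=(1-\rho)H_2\,(1+\nu^2-H_2)>0,\label{sigma}\\
b_N&=\alpha N^2\,\E\left[A\left(\frac{\nu}{\sqrt{1+\xi^2/(\alpha N)}}\right)
-\alpha\right].\label{bN}
\end{align}
Since $A'(\nu)=0$ and $2\rho\le A''\le2$, the number $b_N$ lies between two
positive constant multiples of $\E\min(\xi^4,N^2)$.

\section{Analysis}
Let $\Gamma(h)=s\cdot h+\sum_{i\notin S}|h_i|$ be the directional derivative
of the $L_1$-norm at $x^0$. Reconstruction succeeds exactly when the kernel of
$F$ meets the cone $D=\{h:\Gamma(h)\le0\}$ only at the origin. For a closed
convex cone $K$ and a quadratic form $Q(h)\ge|h|^2$, define
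\begin{equation}
f(x)=\max_{h\in K}\{2x\cdot h-Q(h)\}.
\label{f}
\end{equation}
Denote the maximizer by $h(x)$, and put $\hh=h/\sqrt f$ (zero if $f=0$). When
$Q(h)=|h|^2$ we write $f_K$. Its mean $\E f_K(g)$ is the {\em statistical
dimension} of $K$ \cite{ALMT}. In the spirit of the cavity method \cite{MPV},
we impose the rows one at a time and follow this dimension until it vanishes.

Fix $q\in(2,4)$ with $q\ne3$ and $q\le q_*$. Choose $\eta>0$ small in terms of
$q$, and then $\theta>0$ small in terms of $\eta$ and $q$. We use the scales
\begin{gather*}
\beta=\max(1/2,\,2-q/2),\qquad \gamma=|3-q|\eta/4,\qquad L=N^\theta,\\
B_1=N^{1/2-\eta},\qquad B_2=N^{1/q+2\eta},\qquad m_1=L^6B_2^2,\\
w_0=N^{\beta-4\gamma},\qquad w=N^{\beta-3\gamma},\qquad m_0=N^{\beta-2\gamma}.
\end{gather*}
The letters $c,C$ denote positive constants independent of $N,\eta,\theta$.
Both $X\lesssim Y$ and $X=O^*(Y)$ mean $|X|\le L^CY$ for large $N$. Thus
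\begin{equation}
\E|\xi|^j\one_{|\xi|\le B}\lesssim1+B^{j-q}\quad(j\le4),\qquad
\E|\xi|^j\one_{|\xi|>B}\lesssim B^{j-q}\quad(j\le2)
\label{moments}
\end{equation}
for $1\le B\le N$ and $j\ge0$, and $b_N\le N^{2-q/2+o(1)}$. An event holds
{\em with high probability} (w.h.p.) if its probability tends to one. It holds
{\em with overwhelming probability} (w.o.p.) if its failure probability decays
faster than every power of $N$. Exceptions of the latter kind will be dropped
from expectations of variables with polynomially bounded second moments.

Fix $P$ with $|P-\alpha N|\le LN^\beta$. A row is of {\em class 0, 1} or
{\em 2} according as its largest absolute entry lies in $(B_1,\infty)$,
$(B_2,B_1]$ or $[0,B_2]$. The order of the rows does not affect the kernel. We
therefore list the $P$ rows by increasing class, keeping their order within
each class, and we continue the list with further independent rows of class 2.
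Let $M$ be the number of rows of class 0. Along with $D$ we use the convex
subcone
\[
D^\flat=\{h\in D:\ \|h\|_\infty\le-L\,s\cdot h/N\},
\]
all of whose elements satisfy $\|h\|_\infty\le L|h|/\sqrt N$. Let $K_n$ and
$K_n^\flat$ be the intersections of $D$ and $D^\flat$ with the kernel of the
first $n$ listed rows.

Our basic formula describes the effect of one row without large entries.

\begin{proposition}\label{step}
Let $f$ be as in eq.~(\ref{f}), with $m/2\le\E f(g)\le2m$ and
$N^{1/3}\le m\le N$. Suppose that w.o.p.\ $|\hh(g)|^2\ge1/2$ and $\hh(g)$ is
within distance $O^*(\omega)$ of a vector whose entries are $O^*(N^{-1/2})$.
Let $a$ be independent of $g$, with i.i.d.\ symmetric entries of variance in
$[1/2,1]$, such that $|a_i|\le B$ and $\E|a_i|^j\lesssim1+B^{j-q}$ for
$2\le j\le4$. Assume $1\le B\le\sqrt m/L^3$ and
$\varepsilon_0:=\sqrt NB^{4-q}m^{-3/2}\le N^{-c}$. Put
$f^+=\min_{|\lambda|\le L/\sqrt m}f(g+\lambda a)$.
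Then $\E(f(g)-f^+)^2\lesssim1$, and every $C^1$ function $\psi$ with
$|\psi'|\le1$ satisfies
\begin{equation}
\E\psi(f(g))-\E\psi(f^+)
=4\,\E\int_0^\infty\psi'(f(g)+t^2)\,\bigl(|\hh(g)|z+t\bigr)_-\,dt
+O^*(\varepsilon).
\label{onestep}
\end{equation}
Here, with $\bar q=\min(q,3)$,
\begin{equation}
\varepsilon=\varepsilon_0+\min\left\{\frac{1+B^{3-q}}{\sqrt N}+\omega^{\bar q},\
B^{4-q}\left(\frac1m+\omega^4\right)\right\}.
\label{eps}
\end{equation}
If $f=f_K$ with $K\subset D^\flat$, then w.o.p., for all $v$ with
$\|v\|_1\le\sqrt N/L$,
\begin{equation}
f_{K\cap(a+v)^\perp}(g)=f^++O^*\bigl(\|v\|_1/\sqrt N\bigr).
\label{flatstep}
\end{equation}
\end{proposition}

For $\psi(y)=y$ the main term of eq.~(\ref{onestep}) is $\E|\hh(g)|^2$. When
$Q(h)=|h|^2$, such a row therefore removes one unit of dimension. Rows of
class 0 remove less. Put $\phi_i(x)=(x-\nu s_i)^2$ for $i\in S$ and
$\phi_i(x)=(|x|-\nu)_+^2$ otherwise, so that $\E\sum_i\phi_i(g_i)=\alpha N$.

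\begin{proposition}\label{giant}
W.h.p.\ $M\lesssim N^{2-q/2+q\eta}$, and the rows of class 0 are such that,
w.o.p.\ over $g$, both $f_{K_M}(g)$ and $f_{K_M^\flat}(g)$ equal
\begin{equation}
\sum_{i=1}^N\phi_i(g_i)-M+b_N+O^*(w_0).
\label{start}
\end{equation}
\end{proposition}

Iterating eq.~(\ref{onestep}) from this initial value gives the following.

\begin{proposition}\label{limit}
There is a random variable $T$ with these properties.
\begin{enumerate}
\item[(i)] W.h.p., reconstruction with $P$ measurements fails if
$P\le T-N^{\beta-\gamma}$ and succeeds if $P\ge T+N^{\beta-\gamma}$.
\item[(ii)] W.h.p.\ $T=\alpha N+b_N+O^*(\sqrt N+w)$.
\item[(iii)] If $q>3$, then $(T-\alpha N)/(\sigma\sqrt N)$ converges in law
to $z$.
\end{enumerate}
\end{proposition}

The three propositions are proved in Appendices \ref{appA}, \ref{appB} and
\ref{appC}. Two points deserve comment. First, the solution of eq.~(\ref{L1})
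is never shown to be delocalized. Instead, the dimensions of $K_n$ and
$K_n^\flat$ stay close, and this forces the two maximizers in eq.~(\ref{f}) to
be close. Second, a typical row has entries of size about $N^{1/q}$, so
Proposition~\ref{step} no longer covers whole rows once the dimension falls
below $N^{2/q}$. We pass this scale by exchangeability. A vector in the final
cone cannot depend on which rows were listed last, so it cannot make much use
of their large entries.

\section{Results}
\subsection{$q_*>3$}
\begin{theorem}\label{thm1}
If $\E|\xi|^{3+\epsilon}<\infty$ for some $\epsilon>0$, then for every
$t\in\mR$
\[
\lim_{N\to\infty}\Prob\bigl(P_c\le\alpha_c(\rho)N+t\sigma\sqrt N\bigr)
=\Prob(z\le t).
\]
\end{theorem}
\begin{proof}
Take $3<q<\min(q_*,4)$, so that $\beta=1/2$. Apply parts (i) and (iii) of
Proposition~\ref{limit} with $P=\lfloor\alpha N+t\sigma\sqrt N\rfloor$.
\end{proof}
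For $\rho=1/2$, the case simulated in \cite{KWT}, one has
$\alpha_c\simeq0.8313$ and $\sigma^2\simeq0.170$. In the signal model of
\cite{KWT} the size of the support is binomial. Conditioning on it adds
$\rho(1-\rho)\alpha_c'(\rho)^2$ to the limiting variance. As
$\alpha_c'=1+\nu^2-H_2$, the total is $(1-\rho)\alpha_c(\rho)\alpha_c'(\rho)$.

\subsection{$2<q_*<3$}
\begin{theorem}\label{thm2}
Let $2<q_*<3$. There is $\epsilon>0$ such that w.h.p.
\begin{equation}
|P_c-\alpha_c(\rho)N-b_N|\le N^{2-q_*/2-\epsilon}.
\label{shift}
\end{equation}
The conclusion of Theorem~\ref{thm1} fails for every such $\xi$: along a
subsequence, $(P_c-\alpha_cN)/\sqrt N\to+\infty$ in probability. If moreover
$\Prob(|\xi|>t)\sim c_\xi t^{-q_*}$ and $\rho_N\to\rho$, then, in probability,
\begin{equation}
\frac{P_c-\alpha_c(\rho_N)N}{N^{2-q_*/2}}\longrightarrow
c_\xi\,q_*\,\alpha^{1-q_*/2}\int_0^\infty
\left[A\left(\frac{\nu}{\sqrt{1+y^2}}\right)-\alpha\right]
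\frac{dy}{y^{q_*+1}}\in(0,\infty).
\label{power}
\end{equation}
\end{theorem}
\begin{proof}
Take $q=q_*$, so that $\beta=2-q_*/2>1/2$. Parts (i) and (ii) of
Proposition~\ref{limit}, with $P=\lfloor\alpha N+b_N\pm3N^{\beta-\gamma}\rfloor$,
give eq.~(\ref{shift}) with $\epsilon=\gamma/2$.

By the definition of $q_*$ there are $t_j\to\infty$ with
$\Prob(|\xi|>t_j)=t_j^{-q_*+o(1)}$. Along $N=\lfloor t_j^2\rfloor$ we have
$b_N\ge cN^2\Prob(|\xi|>\sqrt N)\ge N^{\beta-o(1)}$. This dominates both
$\sqrt N$ and the error in eq.~(\ref{shift}).

Finally, let $R(y)$ be the bracket in eq.~(\ref{power}). It is positive for
$y>0$, and $|R'(y)|\le C\min(y^3,y^{-2})$. We have
$b_N=\alpha N^2\int_0^\infty R'(y)\Prob(|\xi|>y\sqrt{\alpha N})\,dy$.
Dominated convergence and an integration by parts give eq.~(\ref{power}).
\end{proof}

\subsection{$q_*=3$}
Letting $q\uparrow3$ in Proposition~\ref{limit} shows that, for each
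$\epsilon>0$, w.h.p.\ $|P_c-\alpha_cN|\le N^{1/2+\epsilon}$. Our estimates do
not determine the limit law in this borderline case.

\section{Summary and discussion}
We have determined the leading finite-size correction to the typical
$L_1$-reconstruction limit on both sides of the moment exponent three. Above
it, the correction is a universal normal fluctuation of order $\sqrt N$. Below
it, a deterministic loss $b_N$ appears. For Student entries with
$q_*\in(2,3)$ degrees of freedom, for example, $P_c/N$ approaches $\alpha_c$
from above at the rate $N^{1-q_*/2}$, so an extrapolation in integer powers of
$1/N$ is not appropriate.

Eq.~(\ref{bN}) has a simple interpretation. An entry $\xi$ of order $\sqrt N$
lengthens its column by the factor $\sqrt{1+\xi^2/P}$. This acts like a wrong
weight on one term of the $L_1$-norm. Since $\nu$ minimizes $A$, a wrong
weight at a random site costs measurements on average.

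The formula suggests that the exact condition for Theorem~\ref{thm1} is
$b_N=o(\sqrt N)$, that is, $t^3\Prob(|\xi|>t)\to0$. We have not proved this
when $q_*=3$. The case $q_*=2$ and asymmetric entries are also not treated
here.

\appendix
\section{Derivation of eq.~(\ref{onestep})}\label{appA}
We first need a normal approximation that is valid for lattice variables.

\begin{lemma}\label{stein}
Let $X_i$ be independent and centered, and let $W=\sum_iX_i$ have variance
one. For $1$-Lipschitz $\varphi$,
$|\E\varphi(W)-\E\varphi(z)|\le4\sum_i\E\min(X_i^2,|X_i|^3)$.
For $\varphi(x)=(x+t)_-$ the left-hand side is also at most
$C\sum_i(|\E X_i^3|+\E X_i^4)$, uniformly in $t$.
\end{lemma}
\begin{proof}
We use Stein's method. The bounded solution of
$\Psi'(x)-x\Psi(x)=\varphi(x)-\E\varphi(z)$ satisfies $|\Psi'|\le1$ and
$|\Psi''|\le2$ \cite[Lemma 2.4]{CGS}. With $\Psi_i(y)=\E\Psi(W-X_i+y)$,
\[
\E\varphi(W)-\E\varphi(z)
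=\sum_i\E\bigl[(\E X_i^2)\Psi_i'(X_i)-X_i\Psi_i(X_i)\bigr].
\]
The $i$th term vanishes if $\Psi_i$ is affine. The first bound follows from
$|\Psi_i'(y)-\Psi_i'(0)|\le2\min(|y|,1)$, since $X_i^2$ and $\min(|X_i|,1)$
are positively correlated.

For $\varphi=(x+t)_-$, the function $\Psi''$ has a unit jump at $-t$, and
$\Psi'''=2\Psi'+x\Psi''$ elsewhere. Hence
$|\Psi''(x+y)-\Psi''(x)|\le C|y|(1+|x|)+\one_{|x+t|\le|y|}$. Put
$\Lambda=\sum_j\E|X_j|^3$. The Berry--Esseen theorem for $W-X_i$ gives
$|\Psi_i''(y)-\Psi_i''(0)|\le C(|y|+\Lambda)$; this bound is trivial if
$\E X_i^2>1/2$. By Taylor expansion, the $i$th term is at most
$|\E X_i^3|+C\E X_i^4+C\Lambda\E|X_i|^3$ in absolute value. Finally,
$\Lambda^2\le\sum_i\E X_i^4$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{step}]
The function $f$ is convex and homogeneous of degree two, with $\nabla f=2h$
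and $f=x\cdot h=Q(h)$. Its square root $r$ is the support function of
$K\cap\{Q\le1\}$. Thus $r$ is $1$-Lipschitz, $x\cdot\hh=r$ and $|\hh|\le1$.
Gaussian concentration gives
\begin{equation}
f(g)=\E f(g)+O^*(\sqrt m)\quad\text{w.o.p.}
\label{conc}
\end{equation}
Rescale $a$ to unit variance. The range of $\lambda$ becomes
$|\lambda|\le\lambda_0$, where $L/\sqrt{2m}\le\lambda_0\le L/\sqrt m$. Write
$\mu_4=\E a_i^4\lesssim B^{4-q}$. Convexity gives
$0\le f(g)-f^+\le2\lambda_0|a\cdot h(g)|$, which proves the second moment
bound.

Since $Y(\lambda)=f(g+\lambda a)$ is convex,
\[
\psi(Y(0))-\psi(f^+)=\int_0^{\lambda_0}\psi'(Y)(Y')_-\,d\lambda
+\int_{-\lambda_0}^0\psi'(Y)(Y')_+\,d\lambda .
\]
The two integrals have the same mean, because $a$ is symmetric. For fixed
$\lambda$ put $x=(g+\lambda a)/\sqrt{1+\lambda^2}$ and $Z=a\cdot\hh(x)$. By
homogeneity, the left-hand side of eq.~(\ref{onestep}) equals
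\begin{equation}
4\int_0^{\lambda_0}\sqrt{1+\lambda^2}\;
\E\Bigl[\psi'\bigl((1+\lambda^2)f(x)\bigr)\,r(x)\,\E(Z_-\mid x)\Bigr]d\lambda .
\label{bayes}
\end{equation}

{\em The law of $x$.}
Put $u_i=\lambda\sqrt{1+\lambda^2}\,x_i$. The density of $x_i$ relative to the
standard normal law is
\[
\sqrt{1+\lambda^2}\,e^{-\lambda^2x_i^2/2}\,
\E_a\bigl[\cosh(u_ia_i)e^{-\lambda^2a_i^2/2}\bigr]
=1+O\bigl(\lambda^4\mu_4e^{C|x_i|}\bigr),
\]
because $\lambda|a_i|\le1$ and the terms of order $\lambda^2$ cancel. By
independence, the relative density of $x$ is within
$O(\sqrt N\lambda^4\mu_4)\lesssim\varepsilon_0$ of one in $L^2$. In
particular, properties that hold w.o.p.\ for $g$ also hold w.o.p.\ for $x$. We
may thus assume that $\|x\|_\infty\le L$, and that eq.~(\ref{conc}) and the
hypotheses on $\hh$ hold at $x$.

{\em The law of $a$ given $x$.}
The coordinates remain independent, and the law of $a_i$ is tilted by
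$\exp(u_ia_i-\lambda^2a_i^2/2)$. The exponent is $O(1/L)$, so absolute moments
grow by at most a factor two. Expanding the exponential and using symmetry, we
find that the conditional mean, variance and third central moment of $a_i$ are
\[
\lambda x_i+O^*(\mu_4m^{-3/2}),\qquad 1+O^*(\mu_4/m),\qquad
O^*(\mu_4m^{-1/2}).
\]
Hence $Z$ has conditional mean $\lambda r(x)+O^*(\varepsilon_0)$ and
conditional variance $|\hh|^2+O^*(\varepsilon_0)\in[1/3,2]$.

Apply Lemma~\ref{stein} to the standardized $Z$. Write $\hh=h'+h''$ with
$\|h'\|_\infty\lesssim N^{-1/2}$ and $|h''|\lesssim\omega$. In the first
bound, use third moments where $|\hh_i|\le2|h_i'|$, and moments of order
$\bar q$ at the other sites, where $|\hh_i|\le2|h_i''|$. This gives the first
entry of the minimum in eq.~(\ref{eps}). The second bound is
\[
\lesssim\mu_4\sum_i\bigl(m^{-1/2}|\hh_i|^3+\hh_i^4\bigr)
\lesssim\mu_4\Bigl(m^{-1}+\sum_i\hh_i^4\Bigr)
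\lesssim\mu_4(m^{-1}+\omega^4).
\]
Therefore
$\E(Z_-\mid x)=\E_z(|\hh(x)|z+\lambda r(x))_-+O^*(\varepsilon)$.

Insert this into eq.~(\ref{bayes}), noting that $\lambda_0r\lesssim1$.
Replacing $x$ by $g$, and the prefactor $\sqrt{1+\lambda^2}$ by one, costs
$O^*(\varepsilon_0)$. Now substitute $t=\lambda r(g)$. The upper limit is at
least $L/3$ and may be replaced by infinity. This proves eq.~(\ref{onestep}).

Finally let $f=f_K$ with $K\subset D^\flat$. At $\lambda=\lambda_0$, the
variable $Z$ is the derivative of $r(g+\lambda a)$. It has conditional mean at
least $L/3$, and its summands are bounded by one. By Bernstein's inequality
and symmetry, w.o.p.\ this convex function of $\lambda$ has slope at least
$L/4$ at $\lambda_0$ and at most $-L/4$ at $-\lambda_0$. Adding the rescaled
$v$ to $a$ changes its value by at most
$2|\lambda|L\|v\|_1/\sqrt N\le2|\lambda|$. Consequently
\[
\inf_{\lambda\in\mR}r(g+\lambda(a+v))
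=\sqrt{f^+}+O\bigl(\lambda_0L\|v\|_1/\sqrt N\bigr).
\]
By the minimax theorem the left-hand side is $f_{K\cap(a+v)^\perp}(g)^{1/2}$.
Squaring gives eq.~(\ref{flatstep}).
\end{proof}

\section{Treatment of the rows of class 0}\label{appB}
Treating large entries separately is customary for heavy-tailed random
matrices. See \cite{LeeYin,BLX} for analogous tail thresholds at the spectral
edges.

We shall twice use a standard form of the small-ball argument \cite{Mendelson}.
Let $X_l$ be independent random vectors, $\epsilon_l$ independent signs, and
$E$ a bounded set containing $0$. Symmetrization and contraction \cite{LT} give
\begin{equation}
\E\sup_{h\in E}\sum_l\bigl(\E|X_l\cdot h|-|X_l\cdot h|\bigr)
\le2\,\E\sup_{h\in E}\sum_l\epsilon_lX_l\cdot h .
\label{sym}
\end{equation}
Moreover $\E|X\cdot h|\ge c|h|$ if $X$ has independent symmetric entries with
variance at least $1/2$ and a bounded moment of some order above two. This
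follows from the Marcinkiewicz--Zygmund and H\"older inequalities.

\begin{proof}[Proof of Proposition~\ref{giant}]
{\em Large entries.}
Write the matrix of the rows of class 0 as $F_0=U+G$, where $U$ contains the
{\em large} entries, those of modulus above $B_2$. Let $I$ be the set of
columns in which $U$ is non-zero. Call a row {\em regular} if it has a single
large entry and $U$ has no other entry in that column. Put
$\bar M=N^{2-q/2+q\eta}$. For small $\eta$, each error of the form
$\bar MN^{-c}$ below is at most $w_0$.

By eq.~(\ref{moments}), $M$ and $|I|$ have mean $O^*(\bar M)$. Counting pairs
of large entries in a common row or column, we see that the number of large
entries in irregular rows has mean
$O^*(\bar MNB_2^{-q}+\bar M^2/N)\lesssim w_0$. By Markov's inequality these
three bounds hold w.h.p.

For $u\in\mR$ and $\kappa=u^2/\alpha$, put
\[
\Xi_i(u)=\frac{\E\phi_i(\sqrt{1+\kappa}\,z)}{1+\kappa}-\E\phi_i(z).
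\]
These functions are uniformly bounded, and
$N^{-1}\sum_i\Xi_i(u)=A(\nu/\sqrt{1+\kappa})-\alpha=O(u^4)$. The sum of
$\Xi_i(F_{\mu i}/\sqrt N)\one_{|F_{\mu i}|>B_1}$ over the original $P\times N$
matrix thus has variance $O^*(\bar M)$ and mean
$b_N+O^*(B_1^{4-q}+N^{2\beta-1})$. Denote the large entry of a regular row
$\mu$ by $u_\mu\sqrt N$ and its column by $i_\mu$. Then w.h.p.
\begin{equation}
\sum_{\mu\text{ regular}}\bigl(\Xi_{i_\mu}(u_\mu)-1\bigr)=b_N-M+O^*(w_0).
\label{Xisum}
\end{equation}
We condition on a $U$ with all these properties. Apart from the zeros at the
large positions, the entries of $G$ are then independent copies of $\xi$
conditioned on $|\xi|\le B_2$. Unless stated otherwise, the following
estimates hold w.o.p.\ over $(g,G)$.

The columns $G_i$ satisfy $|G_i|^2\lesssim\bar M+B_2^2\le N^{1-c}$. We use the
matrix Bernstein inequality \cite{Tropp}: for independent centered symmetric
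$M\times M$ matrices with $\|X_i\|\le R$ and $\|\sum_i\E X_i^2\|\le V$, one has
$\Prob(\|\sum_iX_i\|\ge t)\le2M\exp(-t^2/(2V+2Rt/3))$. Applied to the
truncated and centered matrices $G_iG_i^{\rm T}$, it gives
\begin{equation}
\bigl\|G_JG_J^{\rm T}-|J|\,{\rm Id}\bigr\|\le N^{1-c}
\label{cov}
\end{equation}
for each set of columns $J$ that is independent of $G$.

{\em An upper bound.}
Let $\zeta_i=\phi_i'/2$ and $\zeta(x)=(\zeta_i(x_i))_i$. The separable function
\begin{equation}
h\mapsto2x\cdot h-2\nu\Gamma(h)-|h|^2
\label{lag}
\end{equation}
has maximum $\sum_i\phi_i(x_i)$, attained at $\zeta(x)$. Hence
$f_{K_M}(g)\le\sum_i\phi_i(x_i)$ whenever $x-g$ lies in the row space of $F_0$.

Put $y=G\zeta(g)/\sqrt N$. By Bernstein's inequality,
$\|g\|_\infty,\|y\|_\infty\le\sqrt L$. Set $\ell_\mu=0$ for irregular rows. For
a regular row, with $i=i_\mu$, $u=u_\mu$ and $\kappa=u^2/\alpha$, let
$\ell_\mu$ minimize
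$2\ell y_\mu+\alpha\ell^2+\phi_i(g_i+u\ell)-\phi_i(g_i)$, and let $Y_\mu$ be
the minimum. Since $\phi_i$ is the squared distance to a closed interval
(possibly a point), completing the square gives
\begin{gather}
y_\mu+\alpha\ell_\mu+u\zeta_i(g_i+u\ell_\mu)=0,\qquad
\zeta_i(g_i+u\ell_\mu)=\frac{\zeta_i(g_i-uy_\mu/\alpha)}{1+\kappa},
\label{local}\\
Y_\mu=-\frac{y_\mu^2}{\alpha}+\frac{\phi_i(g_i-uy_\mu/\alpha)}{1+\kappa}
-\phi_i(g_i).\notag
\end{gather}
Thus $\ell_\mu$ and $\zeta_i(g_i+u\ell_\mu)$ are $O(1+|g_i|+|y_\mu|)$,
uniformly in $u$. Also, $\ell_\mu$ is $\alpha^{-1}$-Lipschitz in $y_\mu$, and
$\partial Y_\mu/\partial y_\mu=2\ell_\mu$.

Let $x'=g+U^{\rm T}\ell/\sqrt N$, $d=G^{\rm T}\ell/\sqrt N$ and $x=x'+d$. Given
$g$, the terms $\ell_\mu G_{\mu i}/\sqrt N$ of $d_i$ are independent. They have
size $O^*(B_2/\sqrt N)$ and variance $O^*(1/N)$. Their means are $O^*(1/N)$, by
the Lipschitz property. Bernstein's inequality gives $\|d\|_\infty\le N^{-c}$.
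With this $c$, set
\[
J_0=I\cup\{i:||g_i|-\nu|\le N^{-c}\},\qquad J_1=S\cup\{i:|g_i|>\nu\}.
\]
Then $|J_0|\le N^{1-c}$ with a smaller $c$, and $|J_1|=\alpha N+O^*(\sqrt N)$
by eq.~(\ref{saddle}). Eq.~(\ref{cov}) gives
$|d_{J_0}|^2\lesssim\bar MN^{-c}$ and
$|d_{J_1}|^2=\alpha|\ell|^2+O^*(\bar MN^{-c})$. Outside $J_0$ we have
$x_i'=g_i$, and $\phi_i$ is quadratic between $x_i'$ and $x_i$. Therefore
\begin{align}
\sum_i\phi_i(x_i)
&=\sum_i\phi_i(x_i')+2d\cdot\zeta(x')+|d_{J_1}|^2+O(|d_{J_0}|^2)\notag\\
&=\sum_i\phi_i(g_i)+\sum_{\mu\text{ regular}}Y_\mu+O^*(w_0),
\label{dual}
\end{align}
where we used $d\cdot\zeta(x')=\ell\cdot y+O^*(|d_I|\sqrt{\bar M})$.

Given $g$, the $y_\mu$ are independent. By the first bound of
Lemma~\ref{stein}, each is within Wasserstein distance $N^{-c}$ of
$\sqrt\alpha\,z$. Since $Y_\mu\lesssim1$, Hoeffding's inequality lets us
replace every $Y_\mu$ by its average over $y_\mu=\sqrt\alpha\,z$, at a total
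cost $O^*(\sqrt{\bar M}+\bar MN^{-c})$. These averages depend on distinct
coordinates of $g$ and have means $\Xi_{i_\mu}(u_\mu)-1$. A second use of
Hoeffding's inequality, with eq.~(\ref{Xisum}), turns eq.~(\ref{dual}) into
eq.~(\ref{start}).

{\em A matching lower bound.}
Define $h^1_i=\zeta_i(x_i)$ outside $I$, $h_i^1=\zeta_i(x_i')$ on the columns
$i_\mu$, and $h_i^1=0$ on the rest of $I$. At $h^1$ the function (\ref{lag}) is
within $|d_I|^2+O^*(w_0)\lesssim w_0$ of its maximum. We have
$h^1=\zeta(g)+d_{J_1}+e$, where $e$ is supported on $J_0$ and
$|e|^2\lesssim\bar M$. By eq.~(\ref{cov}), the squared distance between
$Gh^1/\sqrt N$ and $y+\alpha\ell$ is $O^*(\bar MN^{-c})$. Use eq.~(\ref{local})
in the regular rows, and $(Uh^1)_\mu=0$ in the $O^*(w_0)$ other rows. This
gives $|F_0h^1|^2\lesssim Nw_0$.

Next, $\Gamma(\zeta(g))$ is centered by eq.~(\ref{saddle}), so it is
$O^*(\sqrt N)$. Let $s'$ equal $s$ on $S$ and ${\rm sign}\,\zeta_i(g_i)$
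elsewhere. Then
\[
\Gamma(h^1)-\Gamma(\zeta(g))=s'\cdot d+O^*\bigl(\sqrt{|J_0|\bar M}\bigr),
\qquad s'\cdot d=\ell\cdot Gs'/\sqrt N\lesssim\bar M .
\]
Thus $\Gamma(h^1)^2\lesssim Nw_0$ as well.

Apply eq.~(\ref{sym}) to the vectors $(G_i,s_i)$, $i\in S\setminus I$, and the
unit ball of $\mR^{M+1}$. Its right-hand side is at most
$2\sqrt{N(M+1)}=o(N)$. So, w.h.p.\ over $G$ alone,
$\sum_{i\in S\setminus I}|(G_i,s_i)\cdot\lambda|\ge cN|\lambda|$ for all
$\lambda$. By duality there is a vector $h^2$, supported on $S\setminus I$,
with
\[
Gh^2=-F_0h^1,\qquad s\cdot h^2=-\Gamma(h^1),\qquad
\|h^2\|_\infty\lesssim\sqrt{w_0/N}.
\]
The vector $h=h^1+h^2$ satisfies $F_0h=0$, $\Gamma(h)=0$,
$\|h\|_\infty\le C\sqrt L$ and $-s\cdot h=(\rho\nu+o(1))N$. Hence
$h\in K_M^\flat$, and the value of (\ref{lag}) at $h$ is $2g\cdot h-|h|^2$.
Adding $h^2$ to $h^1$ lowers (\ref{lag}) by exactly $|h^2|^2\lesssim w_0$. We
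conclude that
\[
\sum_i\phi_i(x_i)-O^*(w_0)\le f_{K_M^\flat}(g)\le f_{K_M}(g)
\le\sum_i\phi_i(x_i).
\]
Fubini's theorem converts the estimates that hold w.o.p.\ over $(g,G)$ into the
stated form.
\end{proof}

\section{Treatment of the remaining rows}\label{appC}
We now prove Proposition~\ref{limit}. Let $p_1\lesssim N^{-2q\eta}$ be the
probability of class 1 for a row that is not of class 0. We condition on the
classes of all rows and on the rows of class 0. We may assume the conclusion
of Proposition~\ref{giant}. By Markov's inequality we may also assume that at
most $LNp_1$ rows are of class 1. Classes 0 and 1 then fill only $o(N)$
positions.

The remaining rows are independent. Let $\mathcal L_B$ be the product law of a
row conditioned to have no entry of modulus above $B$. Rows of class 2 have law
$\mathcal L_{B_2}$, and rows of class 1 have law
$(\mathcal L_{B_1}-(1-p_1)\mathcal L_{B_2})/p_1$. By linearity, the statements
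about expectations supplied by Proposition~\ref{step} hold for class 1, with
errors and second moments multiplied by $O(1/p_1)$. Class 1 as a whole
therefore costs no more than $O^*(N)$ steps with $B=B_1$ and $m\ge cN$.

Put $f_n^\flat=f_{K_n^\flat}$ and $\delta_n^\flat=\E_gf_n^\flat(g)$, and define
\[
n_1=P-\lceil2m_1\rceil,\qquad T=n_1+\delta_{n_1}^\flat,\qquad
n_2=\lfloor T-m_0\rfloor,\qquad n_3=n_2+\lceil L^3m_0\rceil .
\]
The nominal dimension is $j_n=P-n$ for $n<n_1$, and $j_n=\max(T-n,m_0)$ for
$n\ge n_1$. Split row $l$ as $a_l+v_l$. For $l\le n_1$ set $v_l=0$. For
$l>n_1$ let $v_l$ contain the entries of modulus above $\sqrt{j_{l-1}}/L^3$.
By eq.~(\ref{moments}) and Bernstein's inequality, w.o.p.
\begin{equation}
\|v_l\|_1\le\sqrt N\tau_l,\qquad \tau_l=\tau(j_{l-1}),\qquad
\tau(j)=L^{C}\left(\sqrt Nj^{(1-q)/2}+\frac{B_2}{\sqrt N}\right)
\label{tau}
\end{equation}
for $n_1<l\le n_3$ and a suitable $C$. We set $\tau_l=0$ for $l\le n_1$.

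\subsection{Accumulated errors}
For $q\in(2,4)\setminus\{3\}$ one has
\begin{equation}
\beta<\frac2q<1,\qquad \frac3q-\frac12<\beta,\qquad \beta(q-1)>1 .
\label{exponents}
\end{equation}
For $q<3$, each of the last two inequalities reduces to $(q-2)(q-3)<0$. It
follows that $N^\beta\le m_1N^{-c}$, $\sqrt{m_1}\le N^{\beta-c}$, and
\begin{equation}
\tau(m_0)\le N^{-c},\qquad
\sum_{m_0\le j\le3m_1}\tau(j)\lesssim m_0\tau(m_0)+m_1\tau(m_1)
\le N^{\beta-c},
\label{tausum}
\end{equation}
because $m_1\tau(m_1)=N^{3/q-1/2+O(\eta)}$.

At step $n$, for $M\le n<n_2$, we use Proposition~\ref{step} with
$a=a_{n+1}$, $m=j_n$ and $\omega^2=(w+\sqrt{j_n})/j_n$. The bound $B$ is $B_1$
for class 1. For class 2 it is $B_2$ if $n<n_1$ and $\sqrt{j_n}/L^3$ otherwise.
In each case $B\le\sqrt m/L^3$ and $\varepsilon_0\le N^{-c}$. Let
$\varepsilon_n$ be the error (\ref{eps}), including the factor $1/p_1$ for
class 1. We claim that, whenever $j_{n_1}\le3m_1$,
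\begin{equation}
\sum_{M\le n<n_2}(\varepsilon_n+\tau_{n+1})\lesssim
w_1:=w\,(w/m_0)^{\bar q/2-1}.
\label{total}
\end{equation}
Note that $w_0\le w_1$, and that $O^*(w_1)=o(w)$ by the choice of $\theta$. The
terms $\omega^{\bar q}$ sum to $O^*(w_1+N^{\beta/2})$. Up to powers of $L$, the
other contributions are as follows.
\begin{itemize}
\item The terms $\varepsilon_0$ give $B_1^{4-q}$ for class 1, and
$\sqrt NB_2^{3-q}=N^{3/q-1/2+O(\eta)}$ for class 2 with $n<n_1$. For
$n\ge n_1$ we have $\varepsilon_0\le\tau(j_n)$, and eq.~(\ref{tausum}) applies.
\item If $q<3$, take the first entry of the minimum in eq.~(\ref{eps}). It
gives $\sqrt NB_1^{3-q}=w_0$.
\item If $q>3$, take the first entry when $j_n<N^{1-\eta}$, which gives
$N^{1/2-\eta}$. Otherwise take the second, which gives $B_1^{4-q}N^\eta$.
\end{itemize}
Each of these is $O^*(w_0)$, and eq.~(\ref{total}) follows.

\subsection{The delocalized cone}
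Let $\E_n$ denote expectation given the first $n$ rows. As long as
$|\delta_n^\flat-j_n|\le j_n/4$, Proposition~\ref{step} gives
\begin{equation}
\E_n\delta_{n+1}^\flat=\delta_n^\flat-1+O^*(\varepsilon_n+\tau_{n+1}).
\label{drift}
\end{equation}
The increment has conditional second moment $O^*(1)$, or $O^*(1/p_1)$ for
class 1. Initially $\delta_M^\flat+M=\alpha N+b_N+O^*(w_0)=P+O^*(N^\beta)$.
Stop the process when the above condition first fails, and apply Doob's
inequality to its martingale part. Up to time $n_1$, w.h.p.\
$\delta_n^\flat+n$ moves by $O^*(\sqrt N+w_1)$. Since $j_n\ge2m_1$ for $n<n_1$,
the process is not stopped. This proves (ii), and it also gives
\begin{equation}
|T-P|\lesssim N^\beta,\qquad m_1\le j_{n_1}\le3m_1 .
\label{TP}
\end{equation}
Restart at $n_1$, where $\delta_{n_1}^\flat=j_{n_1}$. The same argument shows
that w.h.p.
\begin{equation}
|\delta_n^\flat-j_n|=O^*(\sqrt{m_1}+w_1)\le w\qquad(n_1\le n\le n_2).
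\label{late}
\end{equation}
In particular $K_{n_2}^\flat\ne\{0\}$. Reconstruction thus fails if $P\le n_2$,
which is the first half of (i).

For (iii), fix $t\in\mR\setminus\{0\}$, put $\chi={\rm i}t/\sqrt N$, and take
$\psi(y)=e^{\chi y}/\chi$. We have
$4\int_0^\infty e^{\chi u^2}\E(z+u)_-\,du=1+\chi/2+O(|\chi|^2)$. Hence, for
$n<n_1$ and before stopping,
\[
\E_ne^{\chi f_{n+1}^\flat(g)}
=(1-\chi-\chi^2/2)\,\E_ge^{\chi f_n^\flat(g)}
+O^*(|\chi|\varepsilon_n+|\chi|^3).
\]
The factors $(1-\chi-\chi^2/2)^{-n}=\exp(n\chi+n\chi^2+o(1))$ are bounded for
$n\le N$. Multiply by them and sum up to the stopping time or $n_1$, whichever
comes first. When $q>3$ the total error is $o(1)$, by eq.~(\ref{total}). At the
end, $f_{n_1}^\flat(g)=T-n_1+o(\sqrt N)$ by eq.~(\ref{conc}). At the start,
$f_M^\flat(g)+M=\sum_i\phi_i(g_i)+o(\sqrt N)$. Since $n_1/N=\alpha+o(1)$, the
classical central limit theorem gives
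\[
\E e^{\chi(T-\alpha N)}=e^{-(V-2\alpha)t^2/2}+o(1),\qquad
V=\frac1N\sum_i{\rm Var}\,\phi_i(g_i).
\]
Here $V-2\alpha=2\rho\nu^2+(1-\rho)(H_4-H_2^2-2H_2)$. By
$H_4=(3+\nu^2)H_2-2\nu H_1$ and eq.~(\ref{saddle}), this equals $\sigma^2$.
Part (iii) follows.

\subsection{The full cone}
For $n\le n_1$ let $f_n=f_{K_n}$. For $n_1\le n\le n_2$ we relax the new
constraints to penalties:
\[
f_n(x)=\max_{h\in K_{n_1}}\left\{2x\cdot h-|h|^2-\frac{W_n(h)}{j_n}\right\},
\qquad W_n(h)=\sum_{n_1<l\le n}\frac{(a_l\cdot h)^2}{\tau_l}.
\]
Put $\delta_n=\E_gf_n(g)$ and $\Delta_n=\delta_n-\delta_n^\flat$. If
$h\in K_n^\flat$ and $n_1<l\le n$, then
$|a_l\cdot h|=|v_l\cdot h|\le L\tau_l|h|$. So eq.~(\ref{tausum}) gives
\begin{equation}
W_n(h)\le w_0|h|^2\qquad(h\in K_n^\flat).
\label{Wflat}
\end{equation}
In particular $f_n\ge(1-w_0/j_n)f_n^\flat$.

We claim that w.h.p.\ $\Delta_n\le w$ for all $M\le n\le n_2$. In addition to
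the earlier stopping rule, stop when this inequality, eq.~(\ref{TP}) or
eq.~(\ref{late}) first fails. Consider a step $n$ before stopping. Let
$\tilde f$ be $f_n$ with $j_n$ replaced by $j_{n+1}$, so that $\tilde f=f_n$ if
$n\le n_1$. Let $Q$ and $h$ be its quadratic form and its maximizer at $g$, and
let $h^\flat$ be the maximizer for $f_n^\flat(g)$. Since
$(1-w_0/j_{n+1})f_n^\flat\le\tilde f\le f_n$, we have
$\E_g\tilde f=\delta_n^\flat+O(w)$. Strong concavity, eq.~(\ref{Wflat}) and
eq.~(\ref{conc}) give, w.o.p.,
\[
Q(h-h^\flat)\le\tilde f(g)-\bigl(2g\cdot h^\flat-Q(h^\flat)\bigr)
\lesssim w+\sqrt{j_n}.
\]
Hence $\hh$ is within $O^*(\omega)$ of the delocalized vector
$h^\flat/\tilde f(g)^{1/2}$. For $n\le n_1$ we have $|\hh|=1$. For $n>n_1$ we
have $\sqrt{j_n}\le w$, and so
\[
(1-|\hh|^2)\tilde f(g)=\frac{W_n(h)}{j_{n+1}}
\le\frac{2W_n(h^\flat)}{j_{n+1}}+2Q(h-h^\flat)\lesssim w .
\]
Thus Proposition~\ref{step} applies to $\tilde f$.

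Two inequalities link $f_n$ to $f_{n+1}$. Testing $f_n$ with $h$, and using
$j_{n+1}=j_n-1$ for $n\ge n_1$, gives
\[
\tilde f(g)\le f_n(g)-(1-|\hh|^2)\tilde f(g)/j_n .
\]
Also, for every $\lambda$,
\[
f_{n+1}(g)\le\tilde f(g+\lambda a_{n+1})+\lambda^2\tau_{n+1}j_{n+1}.
\]
For $n\ge n_1$ this follows from $-y^2/b\le2\lambda y+\lambda^2b$ with $b>0$.
For $n<n_1$ it follows from the constraint $a_{n+1}\cdot h=0$. Minimize over
$|\lambda|\le L/\sqrt{j_n}$ and use eq.~(\ref{onestep}). We obtain
\[
\E_n\delta_{n+1}\le\delta_n-1
+\E_g\bigl[(1-|\hh|^2)(1-\tilde f(g)/j_n)\bigr]
+O^*(\varepsilon_n+\tau_{n+1}).
\]
The expectation on the right vanishes for $n\le n_1$ and is $O^*(w^2/j_n^2)$
afterwards. Its sum over $n$ is therefore $O^*(w_1)$.

Subtract eq.~(\ref{drift}). The stopped process $\Delta_n$ starts at $O^*(w_0)$
by Proposition~\ref{giant}. Its total drift is at most $O^*(w_1)$, and w.o.p.\
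it stays above $-Cw_0$. By Markov's inequality it exceeds $w$ with probability
$o(1)$. This proves the claim. In particular, w.h.p.
\begin{equation}
\delta_{n_2}\le2m_0 .
\label{small}
\end{equation}

\subsection{Exact reconstruction}
Let $E=\{h\in K_{n_1}:|h|\le1,\ W_{n_2}(h)\le m_0\}$. On $E$ the quadratic form
of $f_{n_2}$ is at most two. So eq.~(\ref{small}) gives
$\E_g\sup_{h\in E}g\cdot h\le2\sqrt{m_0}$.

Given the first $n_2$ rows, apply eq.~(\ref{sym}) to the $k=n_3-n_2$ vectors
$a_l$, $n_2<l\le n_3$. Their signed sum has independent symmetric coordinates,
which are at most $L\sqrt k$ in modulus w.o.p., by Bernstein's inequality. By
contraction and the comparison of random signs with Gaussians \cite{LT}, the
right-hand side of eq.~(\ref{sym}) is at most $CL\sqrt{km_0}=o(k)$. Hence
w.h.p.
\begin{equation}
\sum_{n_2<l\le n_3}|a_l\cdot h|\ge ck\qquad
\text{for all unit vectors }h\in E .
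\label{kill}
\end{equation}

Let $h^*$ be a unit vector of $K_P$, selected measurably as a function of the
cone $K_P$ alone. Set $h^*=0$ if $K_P=\{0\}$. Then $h^*$ is invariant under
permutations of the rows of class 2 among the first $P$. These rows are i.i.d.,
and there are at least $cN$ of them. For such a row $l$ and a non-random
$j\in[m_0,N]$, exchangeability therefore gives
\[
\sqrt N\,\E\sum_i|F_{li}|\one_{|F_{li}|>\sqrt j/L^3}(h_i^*)^2
\le\frac{C}{\sqrt N}\,\E\max_i\sum_{l'}|F_{l'i}|\one_{|F_{l'i}|>\sqrt j/L^3}
\lesssim\tau(j).
\]
Here $l'$ runs over these rows, and the column sums are bounded as in
eq.~(\ref{tau}). On the event (\ref{TP}), $j_{l-1}$ is at least the non-random
number $\max(P-l-L^CN^\beta,m_0)$. Use this number as $j$ and sum over
$n_1<l\le P$. By eq.~(\ref{tausum}) the result is $O^*(N^{\beta-c})=o(m_0)$.
Markov's inequality shows that w.h.p.
\[
\sqrt N\sum_{n_1<l\le P}\sum_i|v_{li}|(h_i^*)^2\le m_0 .
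\]

Suppose now that $P\ge n_3$ and $h^*\ne0$. For $n_1<l\le n_3$ we have
$a_l\cdot h^*=-v_l\cdot h^*$. The Cauchy--Schwarz inequality and
eq.~(\ref{tau}) give
$(a_l\cdot h^*)^2\le\tau_l\sqrt N\sum_i|v_{li}|(h_i^*)^2$. Hence
\[
\sum_{n_1<l\le n_3}\frac{(a_l\cdot h^*)^2}{\tau_l}\le m_0 .
\]
It follows that $h^*\in E$. Since $\tau_l\le1$, it also follows that
$\sum_{n_2<l\le n_3}|a_l\cdot h^*|\le\sqrt{km_0}=o(k)$, contrary to
eq.~(\ref{kill}). So, w.h.p., $P\ge n_3$ implies $K_P=\{0\}$. As
$n_3\le T+N^{\beta-\gamma}$, this is the second half of (i), and
Proposition~\ref{limit} is proved. \qed

\end{document}
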